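\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Id}{{\rm Id}}

\title{Optimal bounds for the normal approximation of the exact maximum likelihood estimator from $m$-dependent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known Wasserstein bound for the maximum likelihood estimator (MLE) from $m$-dependent random variables requires the likelihood to factorise as for a Markov chain of order $m$. This fails even for moving averages. We remove the requirement and allow a vector parameter. Suppose that the Fisher information is additive up to an error $O(n^{2a})$, where $0\le a<1/2$. Under moment and identifiability conditions, we show that the standardised MLE is within Wasserstein distance $O(n^{a-1/2})$ of the normal distribution. Neither stationarity nor a forgetting rate for the conditional densities is assumed. The order is optimal for every $a$, and the normal limit can fail at $a=1/2$. For a scalar parameter we also give a bound with explicit constants. The order $n^{-1/2}$ follows for a class of non-Gaussian moving averages, including those with a unit root.
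\end{abstract}

{\it Key words}: Exact likelihood; $m$-dependence; Fisher information; Wasserstein distance; Stein's method

\section{Introduction}

For independent observations, the error in the normal approximation of the maximum likelihood estimator (MLE) is well understood. Bounds of order $n^{-1/2}$ are given in \cite{AR,Pinelis} for a scalar parameter and in \cite{AG,SZ} for a vector parameter. Anastasiou \cite[Theorem 2.1]{A} obtained a Wasserstein bound for a scalar parameter and identically distributed $m$-dependent observations. His starting point is the factorisation
\begin{equation}\label{markov}
f(x_1,\ldots,x_n|\theta)=\prod_{i=1}^n f(x_i|x_{i-1},\ldots,x_{\max\{i-m,1\}};\theta),
\end{equation}
which makes the score a sum of $2m$-dependent variables.

Identity \eqref{markov} is the Markov property of order $m$, and $m$-dependence does not imply it. In a stationary $1$-dependent Gaussian sequence with lag-one correlation $r\neq0$, the correlation of $X_1$ and $X_3$ given $X_2$ is $-r^2/(1-r^2)\ne0$. Thus \eqref{markov} fails in the example of \cite[Section 3]{A}, and the estimator studied there maximises a composite likelihood. In the exact likelihood, every factor can depend on the whole past. In this paper we treat the maximiser of the exact likelihood. We also allow a vector parameter, non-identical distributions and an unbounded third derivative, and we remove the mean squared error of the MLE from the bound.

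Other results for dependent data do not cover this problem. The Berry--Esseen theorem in \cite{HLP} concerns additive criteria of Markov chains. Quasi-likelihood estimators are treated in \cite{AB}, for independent groups and smooth test functions, and in \cite{DZ}, with order $n^{-1/2}\log n$. The general Wasserstein bound in \cite{BF} loses a logarithmic factor and needs a normal approximation of the score as an input. For sums, optimal Wasserstein bounds are known under local dependence \cite{ZX} and under a decay condition on the influence of remote innovations \cite{Jirak}. To apply them to an exact score one must know how fast the conditional densities forget the past, and we assume nothing of this kind. The martingale bounds in \cite{Rollin,FKS} lose at least a logarithmic factor in general. To our knowledge, the bounds below are the first of optimal order for the exact MLE in general $m$-dependent models.

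Our approach rests on the following observation. Deleting $m$ consecutive observations splits the score into two independent scores, and the part that is lost has conditional mean zero. We use this repeatedly on halves, quarters and so on. Several related ideas appear in earlier work. Central limit theorems for almost additive functionals are proved in \cite{MS}, and recursions in Zolotarev's metric are the basis of the contraction method \cite{NR}. Our passage to Lipschitz test functions is in the spirit of Bergstr\"om's method of compositions and of the convolution inequality in \cite{Mattner}; both are also used in \cite{Jirak}. The control of the MLE through Hellinger affinities follows \cite{IH}.

For random vectors $F,G$ in $\R^d$, the Wasserstein distance is
\[
d_W(F,G)=\sup\{|\E h(F)-\E h(G)|:\ |h(x)-h(y)|\le|x-y|\ \text{for all }x,y\}.
\]
Here $|\cdot|$ denotes the Euclidean norm of a vector, the operator norm of a matrix or multilinear form, and the cardinality of a set. We put $\|F\|_p=(\E|F|^p)^{1/p}$ and $Z\sim{\rm N}(0,\Id)$. From Stein's method we need one standard fact, \cite[Lemma 2.4]{CGS}.

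\begin{Lemma}\label{stein}
If $h:\R\to\R$ is $1$-Lipschitz, then the bounded solution of $g'(w)-wg(w)=h(w)-\E h(Z)$ satisfies $\|g'\|_\infty\le\sqrt{2/\pi}$ and $\|g''\|_\infty\le2$.
\end{Lemma}

We now fix the notation. The parameter space $\Theta\subset\R^d$ is convex, the true value $\theta_0$ is an interior point, and expectations are taken under $\theta_0$. Let $1\le m\le n$. Under every $\theta$, the observations $X_1,\ldots,X_n$ have a density with respect to a fixed product of $\sigma$-finite measures and are $m$-dependent: $(X_k)_{k\le i}$ and $(X_k)_{k>i+m}$ are independent for each $i$.

We group the observations into $N=\lfloor n/m\rfloor$ consecutive blocks $Y_1,\ldots,Y_N$ of length $m$, adding any remaining observations to the last block. The blocks are $1$-dependent. For $A\subset\{1,\ldots,N\}$, let $f_A$ be the density of $Y_A=(Y_j)_{j\in A}$, and put
\[
l_A(\theta)=\log f_A(Y_A|\theta),\quad S_A=\nabla l_A(\theta_0),\quad I_A=\E[S_AS_A^{\top}],\quad \rho_A(\theta)=\E\, e^{(l_A(\theta)-l_A(\theta_0))/2}.
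\]
These are the log-likelihood, the score, the Fisher information and the Hellinger affinity. We take $f_\emptyset=1$ and omit the subscript for the full sample. The MLE $\hat\theta_n$ is any measurable maximiser of $l$ over $\Theta$; it need not be unique. Finally,
\[
\Delta=\hat\theta_n-\theta_0,\qquad R=|\nabla^2l(\theta_0)+I|,\qquad M=\sup_{\theta\in\Theta}|\nabla^3l(\theta)|.
\]
The following regularity condition is in force throughout.
\begin{itemize}
\item[(A.0)] Each $f_A$ is three times continuously differentiable in $\theta$, and the set $\{f_A>0\}$ does not depend on $\theta$. The integrals that give the $f_A$ as marginals of $f$ may be differentiated twice under the integral sign at $\theta_0$, and $\E|S|^2<\infty$.
\end{itemize}

Section \ref{general} contains the general bound and shows that its order is optimal. Section \ref{explicit} gives the bound with explicit constants and compares it with that of \cite{A}. Section \ref{example} treats moving averages.

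\section{The general bound}\label{general}

We begin with two consequences of $m$-dependence.

\begin{Lemma}\label{cut}
Let $J\subset\{1,\ldots,N\}$ be an interval.
\begin{itemize}
\item[(i)] Let $c\in J$, let $J^-$ and $J^+$ be the parts of $J$ strictly to the left and to the right of $c$, and put $D=S_J-S_{J^-}-S_{J^+}$. Then
\[
\E[D\,|\,Y_{J\setminus\{c\}}]=0,\qquad \E[DD^\top]=I_J-I_{J^-}-I_{J^+}.
\]
\item[(ii)] If $A\subset J$ contains no two consecutive integers, then $I_J\succeq\sum_{j\in A}I_{\{j\}}$ and $\rho_J(\theta)\le\prod_{j\in A}\rho_{\{j\}}(\theta)$.
\end{itemize}
\end{Lemma}

\begin{proof}
By (A.0), all scores have mean zero and $\E[S_B|Y_A]=S_A$ for $A\subset B$. Since $Y_{J^-}$ and $Y_{J^+}$ are independent under every $\theta$, we have $S_{J\setminus\{c\}}=S_{J^-}+S_{J^+}$. This gives the first identity in (i). The second follows because $S_{J^-}$, $S_{J^+}$ and $D$ are uncorrelated.

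The likelihood ratio of $Y_A$ is the conditional expectation, given $Y_A$, of that of $Y_J$. Jensen's inequality therefore gives $\rho_J\le\rho_A$, and in the same way $I_J\succeq I_A$. In (ii) the blocks $Y_j$, $j\in A$, are independent under every $\theta$, and the claim follows.
\end{proof}

From now on a non-empty interval $J=\{s,\ldots,t\}$ is cut at $c=\lfloor(s+t)/2\rfloor$, and we write
\[
\lambda_J=l_J-l_{J^-}-l_{J^+}=\log f(Y_c|Y_{J\setminus\{c\}};\,\cdot\,),\qquad D_J=\nabla\lambda_J(\theta_0).
\]
Let $\T(J)$ consist of $J$ and all the non-empty intervals obtained from it by repeated cutting, and let $\T=\T(\{1,\ldots,N\})$. The family $\T$ has $N$ members, and
\begin{equation}\label{factor}
l=\sum_{J\in\T}\lambda_J.
\end{equation}
This identity holds for every $m$-dependent model and takes the place of \eqref{markov}.

Generation $k$ of $\T(J)$ has at most $2^k$ intervals, each of length at most $2^{-k}|J|$. Summing over $0\le k\le\log_2|J|$ gives
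\begin{equation}\label{tree}
\sum_{J'\in\T(J)}|J'|^b\le\frac{|J|}{1-2^{b-1}},\qquad 0\le b<1.
\end{equation}

Our assumptions involve constants $\kappa,K>0$, $p>4$ and an exponent $a\geq 0$.
\begin{itemize}
\item[(A.1)] $\Theta$ is compact. For every $j$, we have $I_{\{j\}}\succeq\kappa\,\Id$ and $\rho_{\{j\}}(\theta)\le e^{-\kappa|\theta-\theta_0|^2}$ on $\Theta$.
\item[(A.2)] ${\rm tr}(I_J-I_{J^-}-I_{J^+})\le K^2|J|^{2a}$ for all $J\in\T$.
\item[(A.3)] Either (i) $\|S_J\|_p\le K|J|^{1/2}$ for all $J\in\T$, or (ii) $\|D_J\|_3\le K|J|^a$ for all $J\in\T$.
\item[(A.4)] $\|R\|_{3/2}\le KN^{1/2+a}$ and $\|M\|_3\le KN^{1+a}$.
\end{itemize}
Assumption (A.1) is an identifiability condition on single blocks. By Lemma \ref{cut}, (A.2) says that $\|D_J\|_2\le K|J|^a$. Under (A.3)(i) it holds automatically with $a=1/2$, and the theorem applies as soon as this trivial exponent is improved. For $a=0$, (A.4) asks for the same orders of $R$ and $M$ as are needed to make the bound of \cite{A} of order $n^{-1/2}$, but in weaker norms.

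\begin{Theorem}\label{main}
Let $X_1,\ldots,X_n$ be $m$-dependent and suppose that (A.0)--(A.4) hold with $0\le a<1/2$. Then
\begin{equation}\label{bound}
d_W\left(I^{1/2}(\hat\theta_n-\theta_0),Z\right)\le C\left(\frac mn\right)^{1/2-a},
\end{equation}
where $C$ depends only on $d,\Theta,\theta_0,a,p,\kappa$ and $K$.
\end{Theorem}

\begin{proof}
Constants $C$ depend only on the quantities just listed. Put $\epsilon=N^{a-1/2}$. Since $N\ge n/(2m)$, it suffices to prove
\begin{align}
d_W(I^{-1/2}S,Z)&\le C\epsilon,\label{score}\\
\E|I^{1/2}\Delta-I^{-1/2}S|&\le C\epsilon.\label{rem}
\end{align}
Steps 1--3 prove \eqref{score}, and Steps 4 and 5 prove \eqref{rem}. Taking every other block in Lemma \ref{cut}(ii), we obtain from (A.1) that
\begin{equation}\label{lower}
I_J\succeq\tfrac12\kappa|J|\,\Id,\qquad \rho(\theta)\le e^{-\kappa N|\theta-\theta_0|^2/2}.
\end{equation}

\medskip\noindent\textbf{Step 1: Moment bounds.}
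For $J\in\T$ let $U_J=S_{J^-}+S_{J^+}$ and $V_J=|U_J|+|D_J|$. Let $\omega=(p-3)/(p-2)$ in case (i) of (A.3), and $\omega=1$ in case (ii). Then $1/2<\omega\le1$, so that
\[
\delta:=(\omega-\tfrac12)(1-2a)\in(0,\tfrac12-a].
\]
We claim that
\begin{equation}\label{moments}
\|S_J\|_3\le C|J|^{1/2},\qquad \E[|D_J|^2V_J]\le C|J|^{1+a-\delta}.
\end{equation}

In case (i) the first bound is immediate. Since $|D_J|\le V_J$ and $(3-2\omega)/(1-\omega)=p$, H\"older's inequality gives
\[
\E[|D_J|^2V_J]\le\E[|D_J|^{2\omega}V_J^{3-2\omega}]\le\|D_J\|_2^{2\omega}\|V_J\|_p^{3-2\omega}\le C|J|^{2a\omega+3/2-\omega}.
\]
The last exponent equals $1+a-\delta$.

In case (ii), order $\T(J)$ recursively by listing first $\T(J^-)$, then $\T(J^+)$, then $J$. In this order the $D_{J'}$ are martingale differences with sum $S_J$. This follows by induction, because the first two lists are independent and $D_J$ has mean zero given both. The inequalities of Burkholder and Minkowski, together with \eqref{tree}, give
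\[
\|S_J\|_3^2\le C\sum_{J'\in\T(J)}\|D_{J'}\|_3^2\le C|J|.
\]
Hence $\E[|D_J|^2V_J]\le\|D_J\|_3^2\|V_J\|_3\le C|J|^{2a+1/2}$. This proves \eqref{moments}. In particular $|I|\le CN$.

\medskip\noindent\textbf{Step 2: Test functions with bounded third derivative.}
Let $P_J$ be the law of $S_J$, let $G_J={\rm N}(0,I_J)$, and put $\nu_J=P_J-G_J$. We write $\nu(g)=\int g\,{\rm d}\nu$ and abbreviate the subscripts $J^\pm$ to $\pm$. Define
\[
z_J=\sup\{|\nu_J(g)|:\ g\in C^3(\R^d),\ |\nabla^3g|\le1\},\qquad z_\emptyset=0.
\]
For such a function $g$, Taylor's formula gives
\[
\left|g(x+y)-g(x)-\nabla g(x)\cdot y-\tfrac12y^\top\nabla^2g(0)y\right|\le|y|^2(|x|+|y|).
\]
We apply this at $(x,y)=(U_J,D_J)$ and at $(x,y)=(U',D')$, where $U'\sim G_-*G_+$ and $D'\sim{\rm N}(0,\E[D_JD_J^\top])$ are independent. By Lemma \ref{cut}(i), $U'+D'$ has law $G_J$, both linear terms have mean zero, and the two quadratic terms have the same mean. Also
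\[
\E[|D'|^2(|U'|+|D'|)]\le C|J|^{2a+1/2}\le C|J|^{1+a-\delta}.
\]
Together with \eqref{moments}, this shows that
\[
|\nu_J(g)|\le|(P_-*P_+-G_-*G_+)(g)|+C|J|^{1+a-\delta}.
\]
The signed measure on the right is $\nu_-*P_++G_-*\nu_+$, and the class of test functions is translation invariant. Hence $z_J\le z_-+z_++C|J|^{1+a-\delta}$. Iterating and using \eqref{tree},
\begin{equation}\label{zeta}
z_J\le C|J|^a\sum_{J'\in\T(J)}|J'|^{1-\delta}\le C|J|^{1+a}.
\end{equation}

\medskip\noindent\textbf{Step 3: Lipschitz test functions.}
Smoothing \eqref{zeta} directly would give only $\epsilon^{1/3}$ in \eqref{score}. We therefore run a second recursion, in a seminorm that behaves well under convolution. For $T>0$ let
\[
\mathcal H_T=\{h\in C^\infty(\R^d):\ |\nabla^kh|\le T^{k-1}\text{ for all }k\ge1\},\qquad v_J=\sup_{h\in\mathcal H_T}|\nu_J(h)|.
\]
No constant in this step depends on $T$. Members of $\mathcal H_T$ are $1$-Lipschitz, so $v_J\le2\|S_J\|_2\le C$ when $|J|\le2$. For $|J|\ge3$, fix $h\in\mathcal H_T$ and write
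\[
\nu_J=(P_J-P_-*P_+)+(G_-*G_+-G_J)+\nu_-*G_++G_-*\nu_++\nu_-*\nu_+.
\]
The first two terms contribute at most $\E|D_J|+\E|D'|\le2K|J|^a$ to $|\nu_J(h)|$.

For the third term, $|J^\pm|\ge|J|/4$, so \eqref{lower} shows that $G_+$ has ${\rm N}(0,s\,\Id)$ as a convolution factor, with $s=\kappa|J|/8$. For unit vectors $e_1,e_2,e_3$, Gaussian integration by parts gives
\[
\partial_{e_1}\partial_{e_2}\partial_{e_3}\E h(x+\sqrt sZ)=\frac1s\,\E\left[\partial_{e_1}h(x+\sqrt sZ)\{(e_2\cdot Z)(e_3\cdot Z)-e_2\cdot e_3\}\right],
\]
which is at most $2/s$ in absolute value. By \eqref{zeta}, $|(\nu_-*G_+)(h)|\le2z_-/s\le C|J|^a$. The fourth term is bounded in the same way.

For the last term, put $g(x)=\int h(x+y)\,\nu_+({\rm d}y)$. For $k\ge1$ and unit vectors $e_1,\ldots,e_k$, the function
\[
y\mapsto T^{-k}\partial_{e_1}\cdots\partial_{e_k}h(x+y)
\]
again belongs to $\mathcal H_T$. Therefore $|\nabla^kg|\le T^kv_+=(Tv_+)T^{k-1}$ for all $k\ge1$, and so
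\[
|(\nu_-*\nu_+)(h)|=|\nu_-(g)|\le Tv_-v_+.
\]

We have found a constant $C_0>0$ such that, for every $T>0$ and every $J\in\T$,
\[
v_J\le C_0N^a+Tv_{J^-}v_{J^+}.
\]
Choose $T=(4C_0N^a)^{-1}$. Induction on $|J|$, starting from $v_\emptyset=0$, gives $v_J\le2C_0N^a$ for all $J\in\T$.

Now fix a non-zero smooth function supported in the ball of radius $1/2$. Let $\zeta$ have density proportional to the squared modulus of its Fourier transform. Then $\E|\zeta|<\infty$, and the characteristic function of $\zeta$ vanishes outside the unit ball. For a $1$-Lipschitz function $h$, put $h_T(x)=\E h(x+\zeta/T)$. The directional derivatives of $h_T$ are bounded by one and have spectrum in the ball of radius $T$. Bernstein's inequality states that a bounded function $g$ with such a spectrum satisfies $\|\partial_eg\|_\infty\le T\|g\|_\infty$ for unit vectors $e$. Applying it repeatedly gives $h_T\in\mathcal H_T$. Since $|h-h_T|\le\E|\zeta|/T$,
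\[
d_W(S,I^{1/2}Z)\le2C_0N^a+2\E|\zeta|/T\le CN^a.
\]
By \eqref{lower}, $|I^{-1/2}|\le CN^{-1/2}$, and \eqref{score} follows.

\medskip\noindent\textbf{Step 4: Localisation of the MLE.}
Let $r^2=2(3d+1)\log N/(\kappa N)$. As $\Theta$ is compact, \eqref{rem} is trivial for bounded $N$. We may therefore assume that $N\ge2$ and that the ball of radius $r$ about $\theta_0$ lies in the interior of $\Theta$.

Put $\Lambda=\sup_\Theta|\nabla l|$. Taylor's formula gives $\Lambda\le|S|+C(|I|+R+M)$, so $\E\Lambda\le CN^{3/2}$. Choose an $N^{-3}$-net of $\{\theta\in\Theta:|\theta-\theta_0|\ge r\}$ consisting of at most $CN^{3d}$ points of this set. If $|\Delta|\ge r$ and $\Lambda\le N^3$, then $l(\theta)\ge l(\theta_0)-1$ at some point of the net. By Markov's inequality and \eqref{lower},
\begin{equation}\label{local}
\Prob(|\Delta|\ge r)\le CN^{-3/2}+CN^{3d}e^{-\kappa Nr^2/2}\le C/N.
\end{equation}
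Let $\mathcal E=\{|\Delta|<r,\ R+rM\le\kappa N/4\}$. From \eqref{local}, (A.4) and Markov's inequality,
\begin{equation}\label{bad}
\Prob(\mathcal E^c)\le C\left\{N^{-1}+\epsilon^{3/2}+(\epsilon\sqrt{\log N})^3\right\}\le C\epsilon^{3/2}.
\end{equation}

\medskip\noindent\textbf{Step 5: Bound for \eqref{rem}.}
On $\mathcal E$ we have $\nabla l(\hat\theta_n)=0$, and therefore
\[
|I\Delta-S|\le R|\Delta|+\tfrac12M|\Delta|^2\le\tfrac14\kappa N|\Delta|.
\]
Since $|I\Delta|\ge\kappa N|\Delta|/2$, it follows that $|\Delta|\le4|S|/(\kappa N)$ on $\mathcal E$. Substituting this into the middle expression and applying H\"older's inequality,
\[
\E\left[|I^{1/2}\Delta-I^{-1/2}S|1_{\mathcal E}\right]\le\frac C{\sqrt N}\left(\frac{\|R\|_{3/2}\|S\|_3}N+\frac{\|M\|_3\|S\|_3^2}{N^2}\right)\le C\epsilon.
\]
On the complement, \eqref{local} and \eqref{bad} give
\begin{align*}
\E[|I^{-1/2}S|1_{\mathcal E^c}]&\le\|I^{-1/2}S\|_3\,\Prob(\mathcal E^c)^{2/3}\le C\epsilon,\\
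\E[|I^{1/2}\Delta|1_{\mathcal E^c}]&\le C\sqrt N\left\{r\,\Prob(\mathcal E^c)+\Prob(|\Delta|\ge r)\right\}\le C\epsilon.
\end{align*}
This proves \eqref{rem} and the theorem.
\end{proof}

The first corollary gives the order $n^{-1/2}$ from moment bounds on the factors in \eqref{factor}. The factors may depend on remote observations in an arbitrary way.

\begin{Corollary}\label{criterion}
Assume (A.0) and (A.1). Suppose that, for all $J\in\T$,
\[
\|\nabla\lambda_J(\theta_0)\|_3\le K,\qquad\|\nabla^2\lambda_J(\theta_0)\|_2\le K,\qquad\Big\|\sup_\Theta|\nabla^3\lambda_J|\Big\|_3\le K.
\]
Then $d_W(I^{1/2}(\hat\theta_n-\theta_0),Z)\le C\sqrt{m/n}$, where $C$ depends only on $d,\Theta,\theta_0,\kappa$ and $K$.
\end{Corollary}

\begin{proof}
Assumptions (A.2) and (A.3)(ii) hold with $a=0$, and \eqref{factor} gives $\|M\|_3\le KN$. The intervals in one generation of $\T$ are separated by deleted blocks, so their factors are independent. Since $\E\nabla^2l(\theta_0)=-I$ by (A.0), we get $\|R\|_2\le C\sum_{k\le\log_2N}2^{k/2}\le C\sqrt N$. Thus (A.4) holds with $a=0$ after enlarging $K$.
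\end{proof}

For stationary sequences, (A.2) follows from an expansion of the Fisher information.

\begin{Corollary}
Let $(X_i)$ be stationary and $m$-dependent under every $\theta$, with $m$ fixed. Suppose that the Fisher information of $X_1,\ldots,X_n$ equals $n\,i(\theta_0)+O(n^{2a})$ for some $0\le a<1/2$. If (A.0), (A.1), (A.3) and (A.4) hold with constants that do not depend on $n$, then
\[
d_W\left(\sqrt n\,i(\theta_0)^{1/2}(\hat\theta_n-\theta_0),Z\right)=O(n^{a-1/2}).
\]
\end{Corollary}

\begin{proof}
In $I_J-I_{J^-}-I_{J^+}$ the linear terms cancel, apart from that of one block. This gives (A.2). By \eqref{lower}, $i(\theta_0)$ is positive definite, so $\sqrt n\,i(\theta_0)^{1/2}I^{-1/2}=\Id+O(n^{2a-1})$. The claim follows from \eqref{bound}, which also shows that $\E|I^{1/2}\Delta|$ is bounded.
\end{proof}

\begin{Remark}
If the assumptions hold only on a compact convex neighbourhood $\Theta_0\subset\Theta$ of $\theta_0$, then \eqref{bound} holds with the additional term $C\sqrt N\,\E|\Delta|^2$. Indeed, take a maximiser $\tilde\theta_n$ over $\Theta_0$ that equals $\hat\theta_n$ whenever $\hat\theta_n\in\Theta_0$. The theorem applies to $\tilde\theta_n$, and $|\hat\theta_n-\tilde\theta_n|\le C|\Delta|^2$.
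\end{Remark}

Neither the order in Theorem \ref{main} nor the range of $a$ can be improved.

\begin{Proposition}\label{sharp}
Let $0\le a\le1/2$, $m=d=1$, $\Theta=[-1,1]$ and $\theta_0=0$. For each $n\ge2$ there is a model for $n$ identically distributed $1$-dependent observations satisfying (A.0)--(A.4), with constants that do not depend on $n$, such that
\[
\liminf_{n\to\infty}\,n^{1/2-a}\,d_W\big(\sqrt I\,\hat\theta_n,Z\big)>0.
\]
\end{Proposition}

\begin{proof}
Take independent variables $\Gamma_1,\ldots,\Gamma_n\sim{\rm N}(\theta,1)$, $Z'\sim{\rm N}(0,1)$, and $U_1,\ldots,U_{n-1}$ uniform on $[0,1)$. With $\Phi$ the standard normal distribution function, put
\[
\Gamma=\sum_{j=1}^n\Gamma_j,\qquad B=n^a1\{\cos(\Gamma/n^a)<0\},\qquad V=\theta B+Z',\qquad U_n=\Phi(V)-\sum_{j<n}U_j\ \bmod 1.
\]
The observations are $X_j=(\Gamma_j,U_j)$. Any $n-1$ of the $U_j$ are independent and uniform, and are independent of $\Gamma_1,\ldots,\Gamma_n$. Hence any $n-1$ of the $X_j$ are i.i.d., and the sequence is $1$-dependent.

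The full sample determines $V$, and
\[
l(\theta)-l(0)=\theta S-\tfrac12\theta^2(n+B^2),\qquad S=\Gamma+BV,\qquad I=n+\E B^2.
\]
Here $I_{\{j\}}=1$ and $\rho_{\{j\}}(\theta)=e^{-\theta^2/8}$. We have $D_J=\Gamma_c+BV$ for $J=\{1,\ldots,n\}$, and $D_J=\Gamma_c$ for all other $J\in\T$. Also $R\le n^{2a}\le n^{1/2+a}$ and $M=0$. Thus all the assumptions hold, including both versions of (A.3). The MLE is the point of $[-1,1]$ nearest to $S/(n+B^2)$.

Let $a<1/2$ and $\epsilon=n^{a-1/2}$. Using $B^2\le n\epsilon^2$ and $(x-1)_+\le x^3$ for $x\ge0$, we find that
\[
\E\big|\sqrt I\,\hat\theta_n-S/\sqrt n\big|\le C\epsilon^2+C\sqrt n\,\E|S/n|^3=o(\epsilon).
\]
For the $1$-Lipschitz function $h(x)=\epsilon\cos(x/\epsilon)$ we have $\E h(Z)=o(\epsilon)$. On the other hand, $\Gamma/n^a\sim{\rm N}(0,\epsilon^{-2})$ becomes uniformly distributed modulo $2\pi$, so that
\[
\epsilon^{-1}\E h(S/\sqrt n)=\E\left[\cos(\Gamma/n^a)\,e^{-B^2/(2n^{2a})}\right]\longrightarrow\frac{1-e^{-1/2}}\pi>0.
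\]
This proves the claim for $a<1/2$.

For $a=1/2$, let $Z$ be independent of $Z'$ and put $\chi=1\{\cos Z<0\}$. Then $\sqrt I\,\hat\theta_n$ converges in law to $\sqrt{1+\E\chi}\,(Z+\chi Z')/(1+\chi)$. On an unbounded union of intervals, the density of this limit is at least that of ${\rm N}(0,1+\E\chi)$. Since $\E\chi>0$, the limit is not standard normal.
\end{proof}

\section{A bound with explicit constants}\label{explicit}

In this section $d=1$, and (A.1)--(A.4) are not assumed. For $1\le j\le N$ let
\[
\xi_j=S_{\{1,\ldots,j\}}-S_{\{1,\ldots,j-1\}},\qquad\eta_j=S-S_{\{1,\ldots,j-1\}}-S_{\{j+2,\ldots,N\}}.
\]
Thus $\xi_j$ is the score of $Y_j$ given the past, and $\eta_j$ is the score of $(Y_j,Y_{j+1})$ given all the other blocks, with $\eta_N=\xi_N$. Let $q_j$ be either
\[
\xi_j^2\qquad\text{or}\qquad l''_{\{1,\ldots,j-1\}}(\theta_0)-l''_{\{1,\ldots,j\}}(\theta_0).
\]
With the second choice, $\sum_jq_j$ is the observed information and $|\sum_jq_j-I|=R$. We write $I(\theta)$ for the Fisher information of the sample at $\theta$.

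\begin{Theorem}\label{second}
Let $X_1,\ldots,X_n$ be $m$-dependent and let $\Theta$ be an open interval. Suppose that (A.0) holds, that $I>0$ and that $\hat\theta_n$ exists. Then
\begin{align}
d_W\left(\sqrt I(\hat\theta_n-\theta_0),Z\right)\le{}&\frac1{I^{3/2}}\sum_{j=1}^N\E\left[|\xi_j|\eta_j^2+2|q_j\eta_j|\right]+\sqrt{\frac2\pi}\,\frac1I\,\E\Big|\sum_{j=1}^Nq_j-I\Big|\nonumber\\
&+\frac1{\sqrt I}\,\E\left[R|\Delta|+\tfrac12M\Delta^2\right].\label{exp}
\end{align}
Moreover, for every $s>1$,
\begin{equation}\label{mse}
\E|\Delta|^s\le\int_\Theta\left(s|\theta-\theta_0|^{s-1}+\tfrac34|\theta-\theta_0|^s\sqrt{I(\theta)}\right)\prod_{j\ {\rm odd}}\rho_{\{j\}}(\theta)^{1/2}\,{\rm d}\theta.
\end{equation}
\end{Theorem}

\begin{proof}
\textbf{Step 1: The score.}
Let $\mathcal G_j$ be generated by the blocks other than $Y_j$ and $Y_{j+1}$. Put $W=S/\sqrt I$ and $W_j=(S-\eta_j)/\sqrt I$, so that $W_j$ is $\mathcal G_j$-measurable.

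By (A.0), both $\xi_j$ and $q_j-\xi_j^2$ have mean zero given $Y_1,\ldots,Y_{j-1}$. They are functions of $(Y_i)_{i\le j}$, which is independent of $(Y_i)_{i\ge j+2}$. Hence they also have mean zero given $\mathcal G_j$. For $j<N$, Lemma \ref{cut}(i) with $c=j+1$ shows that $\eta_j-\xi_j$ has mean zero given all the blocks other than $Y_{j+1}$, and $\xi_j$ is a function of those blocks. Consequently, for all $j$,
\begin{equation}\label{key}
\E[\xi_j|\mathcal G_j]=0,\qquad\E[\xi_j\eta_j|\mathcal G_j]=\E[\xi_j^2|\mathcal G_j]=\E[q_j|\mathcal G_j].
\end{equation}

Let $g$ be as in Lemma \ref{stein}. Expanding $g(W)$ about $W_j$ and using \eqref{key},
\[
\left|\frac{\E[\xi_jg(W)]}{\sqrt I}-\frac{\E[q_jg'(W_j)]}I\right|\le\frac{\E[|\xi_j|\eta_j^2]}{I^{3/2}}.
\]
Replacing $g'(W_j)$ by $g'(W)$ costs at most $2\E|q_j\eta_j|/I^{3/2}$. Since $\sum_j\xi_j=S$, summation over $j$ shows that $|\E[g'(W)-Wg(W)]|$ is at most the sum of the first two terms in \eqref{exp}. That sum therefore bounds $d_W(W,Z)$.

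\medskip\noindent\textbf{Step 2: The MLE.}
From $l'(\hat\theta_n)=0$ we get $|I\Delta-S|\le R|\Delta|+M\Delta^2/2$, and \eqref{exp} follows.

For \eqref{mse}, let $L(\theta)=e^{l(\theta)-l(\theta_0)}$ and $F(\theta)=|\theta-\theta_0|^sL(\theta)^{3/4}$. Since $F(\theta_0)=0$ and $L(\hat\theta_n)\ge1$,
\[
|\Delta|^s\le F(\hat\theta_n)\le\int_\Theta|F'(\theta)|\,{\rm d}\theta.
\]
The Cauchy--Schwarz inequality gives
\[
\E L(\theta)^{3/4}\le\sqrt{\rho(\theta)},\qquad\E[L(\theta)^{3/4}|l'(\theta)|]\le\sqrt{\rho(\theta)I(\theta)}.
\]
Lemma \ref{cut}(ii) completes the proof.
\end{proof}

\begin{Remark}
By the Cauchy--Schwarz inequality and \eqref{mse} with $s=2$ and $s=4$, the last term in \eqref{exp} has a bound in which the MLE does not appear. If $\rho_{\{j\}}(\theta)\le e^{-\kappa(\theta-\theta_0)^2}$ and $I(\theta)\le KN$ on $\Theta$, the right-hand side of \eqref{mse} is $O(N^{-s/2})$.
\end{Remark}

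\begin{Remark}
For comparison with \cite{A}, suppose that \eqref{markov} holds, and set $\xi_j=0$ for $j\notin\{1,\ldots,N\}$. The blocks then form a Markov chain. For $J=\{s,\ldots,t\}$ we have $S_J=S_{\{s\}}+\xi_{s+1}+\cdots+\xi_t$, where $S_{\{s\}}=\E[\xi_{s-1}+\xi_s|Y_s]$. Hence $\|D_J\|_3\le5\max_j\|\xi_j\|_3$. Bounded third moments thus give (A.2) and (A.3) with $a=0$.

Suppose further that the scores of the individual factors in \eqref{markov} have $L^4$ norm at most $b\sqrt{I/n}$; necessarily $b\ge1$. Burkholder's inequality gives $\|\xi_j\|_4\le Cb\sqrt{mI/n}$. The same holds for $\eta_j$, which equals $\xi_j+\xi_{j+1}+\xi_{j+2}$ minus its conditional mean given $\mathcal G_j$. Moreover, the $\xi_j^2$ are $2$-dependent. With $q_j=\xi_j^2$, the first two terms in \eqref{exp} are therefore at most $Cb^3\sqrt{m/n}$, for an absolute constant $C$. The corresponding three terms in \cite[Theorem 2.1]{A} give $Cb^3m^2/\sqrt n$. This gain in $m$ comes from the blocking.
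\end{Remark}

\section{Example: 1-dependent moving averages}\label{example}

Let
\[
X_i=E_i+\beta E_{i-1},\qquad E_i=\mu+\sigma\varepsilon_i,\qquad i\in\mathbb Z,
\]
where the $\varepsilon_i$ are i.i.d.\ with a known density $e^{-\psi}$. We observe $X_1,\ldots,X_n$ and assume that $\psi\in C^6(\R)$ satisfies
\begin{equation}\label{psi}
\inf\psi''>0,\qquad\sup_z\,(1+|z|)^k|\psi^{(k+2)}(z)|<\infty\quad(0\le k\le4).
\end{equation}
Examples are the normal density and the density proportional to $e^{-z^2/2}/\cosh z$. We consider two models, in each of which $\Theta$ is compact and convex.
\begin{itemize}
\item[(a)] The coefficient $\beta>0$ is known, and $\theta=(\mu,\sigma)\in\Theta\subset\R\times(0,\infty)$.
\item[(b)] The coefficient is unknown, and $\theta=(\mu,\sigma,\beta)\in\Theta\subset\R\times(0,\infty)\times(-1,1)$.
\end{itemize}

The sequences in \cite[Section 3]{A} have the law of a Gaussian process of type (a). Model (a) includes the unit root $\beta=1$. In that case, given the data, a change in $E_0$ is passed on undamped to $E_n$. We obtain the exact likelihood by integrating out the initial innovation, as in \cite{HB,DS}.

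\begin{Corollary}
In both models, the exact MLE satisfies
\[
d_W\left(I^{1/2}(\hat\theta_n-\theta_0),Z\right)\le\frac C{\sqrt n},\qquad n\ge2,
\]
where $C$ does not depend on $n$.
\end{Corollary}

\begin{proof}
We apply Corollary \ref{criterion} with $m=2$, so that each block holds two or three observations. By \eqref{psi} the densities are positive and have Gaussian decay, and (A.0) follows by dominated convergence.

To check (A.1), let $\tau(\theta)$ be the mean of $(X_1,X_1^2,X_1X_2)$ under $\theta$. The mean, variance and lag-one correlation of the sequence are
\[
(1+\beta)(\mu+\sigma\E\varepsilon_0),\qquad(1+\beta^2)\sigma^2{\rm Var}(\varepsilon_0),\qquad\frac\beta{1+\beta^2}.
\]
In both models, $\tau$ is therefore injective and has an injective derivative. By compactness, $|\tau(\theta)-\tau(\theta_0)|\ge c|\theta-\theta_0|$ for some $c>0$. Since the fourth moments of $X_1$ are bounded on $\Theta$, the Cauchy--Schwarz inequality gives
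\[
|\tau(\theta)-\tau(\theta_0)|^2\le C(1-\rho_{\{j\}}(\theta)),\qquad|\partial_e\tau(\theta_0)|^2\le C\,e^\top I_{\{j\}}e
\]
for unit vectors $e$. Thus (A.1) holds.

Put $\Psi(y,\theta)=\psi((y-\mu)/\sigma)+\log\sigma$. By \eqref{psi}, $\partial_y^2\Psi\ge c>0$, and $\partial_y^2\partial_\theta^\alpha\Psi$ is bounded for multi-indices $\alpha$ of order at most four. Suppose that the blocks in $J$ consist of $X_s,\ldots,X_t$. The solutions $(y_{s-1},\ldots,y_t)$ of the equations $X_i=y_i+\beta y_{i-1}$, $s\le i\le t$, form a line $y_i=u_i+w_ix$, $x\in\R$. We parametrise it as follows:
\begin{align*}
\text{(a)}\quad&u_i=E_i,&&w_i=(-\beta)^i\Big(\sum_{k=s-1}^t\beta^{2k}\Big)^{-1/2};\\
\text{(b)}\quad&u_i=\sum_{k\ge0}(-\beta)^kX_{i-k},&&w_i=(-\beta)^{i-s+1}.
\end{align*}
In both cases $u_i$ does not depend on $J$, and $w_{s-1}$ does not depend on $\theta$. Integrating out $y_{s-1}$ gives
\[
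l_J(\theta)=-\sum_{i=s-1}^t\Psi(u_i,\theta)+B_J(\theta),\qquad B_J(\theta)=\log\Big(|w_{s-1}|\int e^{-F(x,\theta)}{\rm d}x\Big),
\]
where
\[
F(x,\theta)=\sum_{i=s-1}^t\{\Psi(u_i+w_ix,\theta)-\Psi(u_i,\theta)\}.
\]
Hence, with $B_\emptyset=0$, the factor $\lambda_J$ equals $B_J-B_{J^-}-B_{J^+}$ minus at most four terms $\Psi(u_i,\theta)$.

Let $\bar u_i$ be the supremum over $\Theta$ of the absolute values of $u_i$ and of its derivatives up to order three. This variable has all moments, and its law does not depend on $i$. The first three derivatives of $\theta\mapsto\Psi(u_i,\theta)$ are bounded by a polynomial in $\bar u_i$. It remains to treat $B_J$.

We claim that there is a random variable $\Lambda_J\ge1$, each of whose moments is bounded uniformly in $J$ and $n$, such that
\begin{equation}\label{F}
\partial_x^2F\ge c,\qquad|\partial_xF(0,\theta)|\le\Lambda_J,\qquad|\partial_\theta^\alpha F(x,\theta)|\le\Lambda_J(1+|x|)^5
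\end{equation}
for all $x$, all $\theta\in\Theta$ and all $\alpha$ of order at most three. The first inequality holds because $\sum_iw_i^2\ge1$. We prove the other two separately in each model.

\medskip\noindent\textbf{Case (a).}
Here $\sum_iw_i^2=1$. Also $|\sum_iw_i|\le1$, because the $w_i$ alternate in sign and are monotone in absolute value. Taylor's formula in $x$ gives
\[
|\partial_\theta^\alpha F(x,\theta)-xA_\alpha(\theta)|\le Cx^2,\qquad A_\alpha(\theta)=\sum_iw_i\,\partial_y\partial_\theta^\alpha\Psi(E_i,\theta),
\]
and $\partial_xF(0,\theta)=A_0(\theta)$. For $\alpha$ of order at most four, $A_\alpha(\theta)$ is a weighted sum of i.i.d.\ variables and has bounded mean. By the Marcinkiewicz--Zygmund inequality, each of its moments is bounded uniformly in $J$ and $\theta$. For $q>2$, Sobolev's inequality gives
\[
\sup_\Theta|A_\alpha|^q\le C_q\int_\Theta(|A_\alpha|^q+|\nabla A_\alpha|^q)\,{\rm d}\theta.
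\]
So $\sup_\Theta|A_\alpha|$ has bounded moments for $\alpha$ of order at most three, and \eqref{F} follows.

\medskip\noindent\textbf{Case (b).}
There is a $\gamma<1$ such that $w_i$ and its first three derivatives are bounded by $C\gamma^{i-s}$ on $\Theta$. The $i$th term of $F$ equals
\[
w_ix\int_0^1\partial_y\Psi(u_i+vw_ix,\theta)\,{\rm d}v.
\]
By \eqref{psi}, $\partial_y\Psi$ and its derivatives in $(y,\theta)$ up to order three are bounded by $C(1+|y|)$. The chain rule gives \eqref{F} with $\Lambda_J=C\sum_{i=s-1}^t\gamma^{i-s}(1+\bar u_i)^4$.

\medskip
Now let $\Pi$ be the probability measure with density proportional to $e^{-F(\cdot,\theta)}$. By \eqref{F}, $x\,\partial_xF\ge cx^2/2-\Lambda_J^2/(2c)$. Integration by parts gives
\[
\int x^{2k+1}\partial_xF\,{\rm d}\Pi=(2k+1)\int x^{2k}\,{\rm d}\Pi.
\]
Induction on $k$ therefore yields $\int x^{2k}{\rm d}\Pi\le C_k\Lambda_J^{2k}$.

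The derivatives of $B_J$ of orders one to three are polynomials in the $\Pi$-integrals of products of the $\partial_\theta^\alpha F$. By \eqref{F}, they are bounded on $\Theta$ by a constant times a fixed power of $\Lambda_J$. The moment conditions of Corollary \ref{criterion} thus hold with a constant that does not depend on $n$.
\end{proof}

\noindent\textbf{\textit{Remarks.}} Two questions remain open. The models in Proposition \ref{sharp} change with $n$, and for $0<a<1/2$ we do not know whether a single stationary model attains the order $n^{a-1/2}$. We have also not determined how the best constant in Theorem \ref{main} grows with $d$.

\end{document}
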